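\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Limits of Learning Through an Unknown Reporting Channel}\\
\vspace{0.25em}
\large A Complete Classification of Minimax Regret Exponents}
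\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A payment network learns about fraud from censored and corrupted reports, and it rarely knows the mechanism that produces them. When the mechanism is known, the classification theorem of partial monitoring says that minimax regret is zero or of order $T^{1/2}$, $T^{2/3}$ or $T$. We prove the corresponding classification when the mechanism is an unknown member of a finite list. Up to a logarithmic factor, the nonzero rates against adversarial outcomes are exactly
\[
T,\quad T^{2/3},\quad T^{4/7},\quad T^{8/15},\quad\dots,\quad T^{2^k/(2^{k+1}-1)},\quad\dots,\quad T^{1/2}.
\]
Each occurs with two candidate mechanisms, either of which would permit $\sqrt T$ regret if it were known.

This follows from a more general theorem, in which each candidate may also restrict the outcomes that can occur. The regret is then either $O(\log T)$ or, up to a logarithmic factor, $T^{2/(2+H)}$, where $H$ is the largest expected absorption time of a finite Markov chain driven by fair coin flips. Every such $H$ occurs. The same theorem classifies finite partial monitoring games under Rustichini's regret, the usual benchmark when reports cannot identify the best action. There the positive exponents are exactly the numbers $2/(2+H)$ with $H>0$, and infinitely many of them lie below $1/2$.
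\end{abstract}

\section{Introduction}

Dhama~\cite{dhama} models card authorization as online learning with delayed, censored, corrupted and counterfactually missing labels. He asks for the best performance attainable under these impairments and proposes a regret floor of order $\sqrt T$, with a constant that depends on the censorship and corruption rates.

Those rates are themselves hard to observe. Measuring how much fraud goes unreported, or how many chargebacks are first-party misuse, requires the true labels. A network that does not know its reporting channel faces three difficulties:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Confounding:} different channels can turn different fraud rates into the same reports;
\item \textbf{Costly verification:} the actions that distinguish the channels may lose money;
\item \textbf{Uncertain cost:} the price of verification may depend on quantities that also need verifying.
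\end{enumerate}
We therefore study the following question.
\begin{quote}
\emph{At what rates can one learn from adversarial outcomes when the mechanism that reports them is fixed but unknown?}
\end{quote}

\subsection{Why the known classification does not apply}

One could treat the unknown channel as part of the outcome and apply the classification of finite partial monitoring games~\cite{bartok}. That would let the adversary change the channel in every round, and so mix the candidates. Mixtures can be confounded even when the candidates are easy to tell apart. With a fixed channel, the possible environments form a union of convex sets. We show that this produces infinitely many rates.

\subsection{Main contributions}

\paragraph{1. A classification of exponents.}
For any finite list of candidate regimes, minimax regret is $O(\log T)$ or has exponent $2/(2+H)$, where $H$ is the largest expected absorption time of a fair-coin chain (Theorem~\ref{thm:main}). All these exponents occur (Theorem~\ref{thm:all}).

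\paragraph{2. A classification for Rustichini's regret.}
Lattimore~\cite{lattimore22} found a finite game whose Rustichini regret has exponent $4/7$, which showed that the classical list is incomplete for that benchmark. Theorems~\ref{thm:main} and~\ref{thm:all} give the full list.

\paragraph{3. The price of one unknown bit.}
If outcomes are unrestricted, the exponents are $1/2$ and $2^k/(2^{k+1}-1)$ for $k\ge0$. One unknown bit about the channel can move a $\sqrt T$ problem to any of them (Theorem~\ref{thm:channel}).

\paragraph{4. Explicit criteria for card authorization.}
We compute the exponent of the approve/decline problem for every finite list of channels. For censorship and corruption rates in an arbitrary subset of a fixed box, we find the regret up to a factor $\log^2T$.

\subsection{Roadmap}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves that no other exponents are possible, and Section~\ref{sec:all} constructs games for all of them. Section~\ref{sec:implications} returns to card authorization, with proofs in the appendix.

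\section{Related Work}
\label{sec:related}

\paragraph{Finite partial monitoring.}
Bart\'ok, Foster, P\'al, Rakhlin and Szepesv\'ari~\cite{bartok} classify finite games with a known feedback mechanism into four rates. The approve/decline problem with clean labels is apple tasting~\cite{apple}, whose rate is $\sqrt T$.

\paragraph{Rustichini's regret.}
Rustichini~\cite{rustichini} introduced a benchmark that is attainable under any feedback mechanism. Lugosi, Mannor and Stoltz~\cite{lms} gave rates for it, and Kwon and Perchet~\cite{kwon} proved the optimal general bound $O(T^{2/3})$. The closest work to ours is Lattimore~\cite{lattimore22}. He characterizes $\limsup\log\Reg_T/\log T$ by an information ratio and constructs the $4/7$ example. That characterization is variational and does not say which values finite games can take.

\paragraph{Information and regret.}
Lemmas~\ref{lem:lower} and~\ref{lem:upper} adapt the stopping argument and the logarithmic barrier of~\cite{lattimore22}. The upper bound also uses information-directed sampling~\cite{russo} and the minimax duality of~\cite{ls19}. Related complexity measures exist for adversarial problems~\cite{frss} and for adversaries confined to an unknown constraint set~\cite{chen}.

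\paragraph{Unknown label noise.}
Unknown class-conditional noise is studied for independent samples in~\cite{scott,reeve}, under assumptions that identify the noise rates. Resler and Mansour~\cite{resler} obtain $\sqrt T$ rates for adversarial losses under symmetric noise of unknown constant rate. We allow general action-dependent channels and do not assume that they can be identified.

\paragraph{Error bounds for convex systems.}
Exponents built from powers of $1/2$ arise in Sturm's error bounds for matrix inequalities~\cite{sturm}. Allamigeon, Gaubert and Skomra~\cite{ags} relate generic semidefinite programs over Puiseux series to stochastic games. Lemma~\ref{lem:geometry} is related in spirit, though it uses neither result. The numbers $2^k/(2^{k+1}-1)$ also occur for bandits with a limited number of batches~\cite{batched}. Our learner has no such limit.

\paragraph{Positioning of this paper.}
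The reduction of regret to a one-round problem follows established methods. The new steps are the exact determination of that problem's order and the constructions that attain every possible order.

\section{The Authorization Problem Under an Unknown Reporting Channel}
\label{sec:model}

We write $\Delta(S)$ for the set of distributions on $S$. Positive constants $c,C$ may depend on the game and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

\subsection{Outcomes, actions and reports}

Let $\cY$, $\cA$ and $\cZ$ be finite sets of outcomes, actions and reports, and let $\ell(a,y)\in[0,1]$ be a known loss. A \emph{reporting channel} $W$ gives a law $W_a(\cdot\mid y)\in\Delta(\cZ)$ for each action and outcome. Censorship is a report that carries no label, and corruption is a wrong label. A decline produces a report that does not depend on $y$.

\begin{definition}[Unknown-regime problem]
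A \emph{regime} is a channel together with a nonempty set of permitted outcomes. The learner knows a finite list of regimes. Before play, the environment secretly chooses one regime and permitted outcomes $y_1,\dots,y_T$. In round $t$ the learner chooses $a_t$, possibly at random, and observes only $z_t\sim W_{a_t}(\cdot\mid y_t)$. The minimax regret is
\[
\Reg_T=\inf_{\text{learner}}\ \sup_{\text{environment}}
\Big\{\E\sum_{t=1}^T\ell(a_t,y_t)-\min_{a\in\cA}\sum_{t=1}^T\ell(a,y_t)\Big\}.
\]
Outcomes are \emph{unrestricted} if every regime permits all of $\cY$.
\end{definition}

\subsection{Rustichini's benchmark}

If reports cannot identify the best action, this regret is linear. An alternative is to charge the worst loss consistent with the reports. Fix one channel. For $\pi\in\Delta(\cA)$ and $p\in\Delta(\cY)$ put
\[
V(\pi,p)=\max\Big\{\sum_{a,y}\pi(a)p'(y)\ell(a,y):\ p'\in\Delta(\cY),\ p'W_b=pW_b\text{ for all }b\in\cA\Big\}.
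\]

\begin{definition}[Rustichini game, in the form studied in~\cite{lattimore22}]
The environment fixes $p_1,\dots,p_T\in\Delta(\cY)$, with average $\bar p$. In round $t$ the learner chooses $\pi_t$, draws $a_t\sim\pi_t$ and observes $z_t\sim p_tW_{a_t}$. The regret is $\E\sum_tV(\pi_t,p_t)-T\min_\pi V(\pi,\bar p)$.
\end{definition}

We let the learner choose $\pi_t$ at random. This does not change the minimax value, because $V$ is convex in $\pi$.

\subsection{A common form}

\begin{definition}[Polyhedral game]
There are $K\ge2$ actions, finitely many reports and finitely many regimes $w$. Regime $w$ has a polytope $X_w$ of \emph{states}; different regimes have disjoint state sets. On each $X_w$, action $a$ has an affine report law $f_a(x)=(f_{az}(x))_{z\in\cZ}$ and a concave, piecewise affine loss $L_a(x)\in[0,1]$. Put
\[
L_*=\min_aL_a,\qquad \gap_a=L_a-L_*.
\]
The environment secretly fixes $w$ and $x_1,\dots,x_T\in X_w$, with average $\bar x$. The learner observes $z_t\sim f_{a_t}(x_t)$. Its regret is $\E\sum_tL_{a_t}(x_t)-TL_*(\bar x)$, and $\Reg_T$ is the minimax value.
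\end{definition}

\begin{proposition}
\label{prop:reduce}
Every unknown-regime problem and every Rustichini game has the same minimax regret as some polyhedral game.
\end{proposition}

\begin{proof}
For an unknown-regime problem, let $X_w$ be the simplex on the permitted outcomes, and extend losses and report laws linearly. Allowing distributions does not increase the worst-case regret: draw $y_t\sim x_t$ independently and use $\E\min\le\min\E$.

For a Rustichini game, $V(\pi,p)$ is the value of a linear program with a fixed constraint matrix. Its objective is linear in $\pi$ and its right side is linear in $p$. By duality, $V(\pi,\cdot)$ is concave and piecewise affine.

Cut $\Delta(\cA)$ into finitely many full-dimensional polytopes on which no reduced cost of any basis changes sign. For any $p$, a basis that is primal and dual feasible at an interior point of a piece is optimal on the whole piece. Hence $V(\cdot,p)$ is affine on each piece (compare~\cite{mps}). Replacing $\pi_t$ by a random vertex of its piece, with mean $\pi_t$, preserves the expected loss and the law of $a_t$. Take these finitely many vertices as actions, $(a_t,z_t)$ as the report, and $\Delta(\cY)$ as the only state set.
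\end{proof}

\section{Main Result: The Classification of Minimax Exponents}
\label{sec:main}

\subsection{Fair-coin chains}

\begin{definition}
A \emph{coin chain} is a finite Markov chain with an absorbing state $0$ that is reachable from every state. Each other state has two successors, not necessarily distinct, and moves to each with probability $1/2$. The \emph{duration} of the chain is the largest expected time to absorption over all starting states. Let $\cH$ be the set of durations of coin chains.
\end{definition}

Every element of $\cH$ is rational, and every nonnegative integer belongs to $\cH$. Flipping until the first head, but at most $k$ times, has duration $2-2^{1-k}$. Flipping until the first head has duration $2$. These are the only small values:
\begin{equation}
\label{eq:small}
\cH\cap[0,9/4)=\{2-2^{1-k}:k\ge0\}\cup\{2\}.
\end{equation}
Indeed, the expected time $h$ from a nonabsorbing state satisfies $h=1+(h'+h'')/2\ge1$, where $h',h''$ belong to its successors. If $h<2$, one successor is absorbing and the other has $2-h'=2(2-h)$. Repeating this until absorption gives $h=2-2^{1-k}$. If the largest time $h$ exceeds $2$, neither successor is absorbing and they do not both have time $1$. So $h\ge1+(1+3/2)/2=9/4$, and this value is attained.

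\subsection{Classification}

\begin{theorem}[Possible exponents]
\label{thm:main}
For every polyhedral game, either $\Reg_T=O(\log T)$, or there is $H\in\cH$ such that for all large $T$,
\[
c\,T^{\alpha}\ \le\ \Reg_T\ \le\ C\,T^{\alpha}(\log T)^{1-\alpha},
\qquad \alpha=\frac{2}{2+H}.
\]
The lower bound holds even if the environment uses the same state in every round.
\end{theorem}

\begin{remark}[Interpretation]
We call $\alpha$ the \emph{exponent} of the game. Some values are:
\begin{center}
\begin{tabular}{c|cccccccccccc}
$H$ & $0$ & $1$ & $3/2$ & $7/4$ & $\cdots$ & $2$ & $9/4$ & $\cdots$ & $3$ & $\cdots$ & $6$ & $\cdots$\\
\hline
$\alpha$ & $1$ & $2/3$ & $4/7$ & $8/15$ & $\cdots$ & $1/2$ & $8/17$ & $\cdots$ & $2/5$ & $\cdots$ & $1/4$ & $\cdots$
\end{tabular}
\end{center}
For example, no game has exponent $3/4$ or $3/5$, and none has an exponent strictly between $8/17$ and $1/2$. The logarithm in the theorem cannot be removed (Proposition~\ref{prop:log}).
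\end{remark}

\subsection{Proof intuition}

\paragraph{Step 1: A regret budget limits resolution.}
An action with gap $G$ can be played $\lambda/G$ times on a regret budget $\lambda$. This estimates the probability $F$ of one of its reports to within $E=\sqrt{GF/\lambda}$.

\paragraph{Step 2: Resolution averages exponents.}
If $G=\lambda^{-g}$ and $F=\lambda^{-f}$, then $E=\lambda^{-e}$ with $2e=1+(2g+2f)/2$. This is the equation for the expected absorption time of a coin chain.

\paragraph{Step 3: Polyhedral geometry closes the system.}
In a hardest instance, each nonzero gap or report probability is either of constant order or of the order of some resolution $E$. So every exponent involved is zero or satisfies an equation of this form.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $m=(m_1,\dots,m_K)$ be a tuple of states, possibly from different regimes. Define
\[
G_a(m)=\sum_i\gap_a(m_i),\qquad
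F_{az}(m)=\sum_if_{az}(m_i),\qquad
E_{az}(m)=\max_{i,j}|f_{az}(m_i)-f_{az}(m_j)|.
\]
Note that $E_{az}\le F_{az}$. For $\lambda>0$, call $m$ \emph{$\lambda$-quiet} if
\begin{equation}
\label{eq:quiet}
\lambda E_{az}(m)^2\le G_a(m)F_{az}(m)\qquad\text{for all }a,z.
\end{equation}
Put
\[
D(\lambda)=\sup\big\{\min_aG_a(m):\ m\text{ is $\lambda$-quiet}\big\}.
\]
A pair of states can be extended to a $K$-tuple by repetition. This preserves~\eqref{eq:quiet} and does not decrease any $G_a$.

Write $d_{\mathrm H}^2(f,g)=\sum_z(\sqrt{f_z}-\sqrt{g_z})^2$. Comparing the largest and smallest of the numbers $f_{az}(m_i)$ gives, with $0/0=0$,
\begin{equation}
\label{eq:hell}
\frac{E_{az}^2}{4F_{az}}\le\max_{i,j}\Big(\sqrt{f_{az}(m_i)}-\sqrt{f_{az}(m_j)}\Big)^2\le\frac{KE_{az}^2}{F_{az}}.
\end{equation}

\begin{lemma}[Lower bound]
\label{lem:lower}
If $m$ is $\lambda$-quiet, then every learner has regret at least $c\min\{\lambda,\ T\min_aG_a(m)\}$ against one of the constant sequences $x_t=m_i$. Here $c$ depends only on $K$ and $|\cZ|$.
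\end{lemma}

\begin{proof}
Let $B=\min\{T\min_aG_a,\ \lambda/(4K^3|\cZ|)\}$. Let $\sigma\le T$ be the first round with $\sum_{t\le\sigma}G_{a_t}\ge B$. Let $Q_i$ be the law of the transcript $(a_1,z_1,\dots,z_{\sigma-1},a_\sigma)$ in state $m_i$.

Fix $i$ and put $\rho_a=\sum_z\sqrt{f_{az}(m_1)f_{az}(m_i)}$. By~\eqref{eq:quiet} and~\eqref{eq:hell}, $1-\rho_a\le K|\cZ|G_a/(2\lambda)$. So every transcript satisfies
\[
\prod_{t<\sigma}\rho_{a_t}\ge1-\frac{K|\cZ|B}{2\lambda}\ge1-\frac1{8K^2}.
\]
The affinity $\sum\sqrt{Q_1Q_i}$ is the expectation of this product when reports are drawn from $\sqrt{f_a(m_1)f_a(m_i)}/\rho_a$. It is therefore at least $1-1/(8K^2)$, and $Q_1,Q_i$ are within $1/(2K)$ in total variation.

On every transcript, some $i$ has $\sum_{t\le\sigma}\gap_{a_t}(m_i)\ge B/K$. For some $i$ this event has $Q_1$-probability at least $1/K$, and hence $Q_i$-probability at least $1/(2K)$. The regret in state $m_i$ is the expected sum of the nonnegative gaps, so it is at least $B/(2K^2)$.
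\end{proof}

In each regime, write $L_*$ as a minimum of finitely many affine functions. List all these functions as $\Lambda_1,\dots,\Lambda_N$, so that an index $j$ also specifies a regime.

\begin{lemma}[Upper bound]
\label{lem:upper}
For $T\ge N$ and $\lambda>0$,
\[
\Reg_T\le TD(\lambda)+128\lambda N\log(T+1)+N.
\]
\end{lemma}

\begin{proof}
The regret is the maximum of $\E\sum_t(L_{a_t}(x_t)-\Lambda_j(x_t))$ over the indices $j$ of the true regime. The learner has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the expectation of this sum under an arbitrary known, finitely supported prior on $(j,x_1,\dots,x_T)$.

Fix a round and a history. Let $q_j$ be the posterior probability of index $j$. For $q_j>0$, let $x^j$ be the conditional mean of $x_t$ given the history and the index $j$. It is a state in the regime of $j$. By concavity of $L_a$ and because $\Lambda_j\ge L_*$, the conditional expected regret of action $a$ is at most $\sum_jq_j\gap_a(x^j)$.

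Call $j$ \emph{alive} if $q_j\ge1/T$. For each action $a$, choose an alive $j$ that maximizes $\gap_a(x^j)$. The $K$ chosen states form a tuple $m$, and the expected regret of each action $a$ is at most $G_a(m)+N/T$.

Let $\Phi(q)=\sum_j\log(q_j+1/T)$ and $\bar f_a=\sum_jq_jf_a(x^j)$. After action $a$ and report $z$, the posterior is $q_jf_{az}(x^j)/\bar f_{az}$. The expected decrease of $\Phi$ is therefore
\[
J_a=\sum_{j:\,q_j>0}\KL\big(\bar f_a\,\big\|\,(1-\theta_j)\bar f_a+\theta_jf_a(x^j)\big),
\qquad\theta_j=\frac{q_j}{q_j+1/T}.
\]
Alive indices have $\theta_j\ge1/2$. We have $\KL\ge d_{\mathrm H}^2$, and for $u,v\ge0$ and $\theta\in[0,1]$,
\[
\big|\sqrt u-\sqrt{(1-\theta)u+\theta v}\big|\ge\tfrac\theta2\big|\sqrt u-\sqrt v\big|.
\]
So the term of an alive $j$ is at least $d_{\mathrm H}^2(\bar f_a,f_a(x^j))/16$. By the triangle inequality, $d_{\mathrm H}^2(f_a(x^i),f_a(x^j))\le32J_a$ for alive $i,j$. With~\eqref{eq:hell}, this gives $E_{az}^2/F_{az}\le128J_a$ for all $a,z$.

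If $m$ is $\lambda$-quiet, play an action with $G_a\le D(\lambda)$. Otherwise play an action for which~\eqref{eq:quiet} fails; it has $G_a\le128\lambda J_a$. In both cases the expected regret of the round is at most $D(\lambda)+128\lambda J_a+N/T$. Sum over rounds, noting that $\Phi$ ranges over an interval of length at most $N\log(T+1)$.
\end{proof}

It remains to find the order of $D(\lambda)$. We use two classical facts.
\begin{itemize}
\item \emph{Hoffman's bound}~\cite{hoffman}. If $P$ is a polytope, $e$ is an affine map and $Q=\{m\in P:e(m)=0\}$ is nonempty, then $\operatorname{dist}(m,Q)\le C\|e(m)\|$ on $P$.
\item \emph{Growth of semialgebraic functions}~\cite{bcr}. A bounded nonnegative semialgebraic function of $\lambda$ is either zero for all large $\lambda$, or asymptotic to $c\lambda^{-\nu}$ for some $\nu\ge0$.
\end{itemize}
We use the convention $\lambda^{-\infty}=0$.

Cover each $X_w$ by finitely many polytopes, called \emph{cells}, on which all $L_a$ and $L_*$ are affine. Every tuple lies in one of finitely many products $P$ of $K$ cells. On such a product, $G_a$ and $F_{az}$ are nonnegative and affine, and $E_{az}$ is the maximum norm of an affine map. Call $P$ \emph{confusable} if all the $E_{az}$ vanish together at some point of $P$.

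\begin{definition}[Schedule]
A \emph{schedule} on a confusable product $P$ is a collection of numbers $r_{az}\in(0,\infty]$. For $0\le t<\infty$, and for a nonnegative affine function $u$ on $P$, put
\begin{align*}
P_t&=\{m\in P:\ E_{az}(m)=0\text{ whenever }r_{az}>t\},\\
\tau(u)&=\min\{t:\ u\text{ is not identically zero on }P_t\},
\end{align*}
with $\min\emptyset=\infty$. The schedule is \emph{consistent} if
\begin{equation}
\label{eq:consistent}
2r_{az}\ge1+\tau(G_a)+\tau(F_{az})\qquad\text{for all }a,z.
\end{equation}
Its \emph{length} is $\max_a\tau(G_a)$. Let $\beta\in[0,\infty]$ be the infimum of the lengths of consistent schedules over all confusable products.
\end{definition}

The polytopes $P_t$ are nonempty and increase with $t$. They change only at the times $r_{az}$, so $\tau(u)$ is $0$, $\infty$ or one of these times.

\begin{lemma}[The one-round problem]
\label{lem:geometry}
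For large $\lambda$, $D(\lambda)\asymp\lambda^{-\beta}$. If $\beta<\infty$, then $2\beta\in\cH$.
\end{lemma}

\begin{proof}
By compactness, a product that is not confusable contains no $\lambda$-quiet tuple for large $\lambda$. Fix a confusable product $P$, and let $S(\lambda)$ be its nonempty set of $\lambda$-quiet tuples. Below, $u$ denotes any of the functions $G_a,F_{az}$.

\paragraph{A consistent schedule gives quiet tuples.}
Let $t$ range over $0$ and the finite values $r_{az}$. Choose $m^t$ in the relative interior of $P_t$, and for $\lambda\ge1$ set
\[
m=\frac{\sum_t\lambda^{-t}m^t}{\sum_t\lambda^{-t}}\in P.
\]
A nonnegative affine function that is not identically zero on $P_t$ is positive at $m^t$. Hence $u(m)\ge c\lambda^{-\tau(u)}$. The function $E_{az}$ is convex and vanishes at $m^t$ for $t<r_{az}$, so $E_{az}(m)\le C\lambda^{-r_{az}}$. By~\eqref{eq:consistent}, $m\in S(c\lambda)$. After rescaling $\lambda$, we conclude that for all large $\lambda$,
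\begin{equation}
\label{eq:build}
\text{some }m\in S(\lambda)\text{ has }u(m)\ge c\lambda^{-\tau(u)}\text{ for every }u.
\end{equation}

\paragraph{Quiet tuples give a consistent schedule.}
The function $\lambda\mapsto\max_{S(\lambda)}u$ is bounded and semialgebraic. It is therefore of order $\lambda^{-\nu(u)}$ for some $\nu(u)\in[0,\infty]$. Define a schedule by
\begin{equation}
\label{eq:rstar}
2r_{az}=1+\nu(G_a)+\nu(F_{az}).
\end{equation}
By~\eqref{eq:quiet}, $E_{az}\le C\lambda^{-r_{az}}$ on $S(\lambda)$.

Suppose $\tau(u)=t\in(0,\infty]$. Then $u$ vanishes on
\[
Q=\{m\in P:\ E_{az}(m)=0\text{ whenever }r_{az}\ge t\},
\]
because $Q=P_s$ for some $s<t$. By Hoffman's bound, every point of $S(\lambda)$ is within $C\lambda^{-t}$ of $Q$. So $u\le C\lambda^{-t}$ on $S(\lambda)$. This proves $\nu(u)\ge\tau(u)$, which also holds trivially when $\tau(u)=0$.

It follows that the schedule~\eqref{eq:rstar} is consistent. Now~\eqref{eq:build} gives $\nu(u)\le\tau(u)$, so $\nu=\tau$. Let $\beta_P=\max_a\nu(G_a)$ be the length of this schedule. The definition of $\nu$ and~\eqref{eq:build} give
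\[
\max_{S(\lambda)}\min_aG_a\asymp\lambda^{-\beta_P}.
\]
By~\eqref{eq:build}, no consistent schedule on $P$ is shorter. Hence $\beta=\min_P\beta_P$ and $D(\lambda)\asymp\lambda^{-\beta}$.

\paragraph{The coin chain.}
Suppose $\beta<\infty$. Take $P$ with $\beta_P=\beta$ and the schedule~\eqref{eq:rstar}. The states of the chain are $0$ and the times $t\in(0,\beta]$ at which $P_t$ strictly increases. Every value $\tau(u)\le\beta$ is a state. In particular, $\beta$ is the largest state.

For a state $t>0$, there is a pair $(a,z)$ with $r_{az}=t$ such that $E_{az}$ is not identically zero on $P_t$. Since $E_{az}\le F_{az}$, we have $\tau(F_{az})\le t$. Also $\tau(G_a)\le\beta$. Take these two states as the successors of $t$. By~\eqref{eq:rstar} and $\nu=\tau$,
\[
2t=1+\tfrac12\cdot2\tau(G_a)+\tfrac12\cdot2\tau(F_{az}).
\]
Thus twice the current state plus the number of steps taken is a martingale until absorption. The states are bounded, so absorption is certain and takes expected time $2t$ from $t$. The duration is $2\beta$.
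\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\beta=\infty$, then $D(\lambda)=0$ for some fixed $\lambda$, and Lemma~\ref{lem:upper} gives $\Reg_T=O(\log T)$. Otherwise let $H=2\beta$, so that $\alpha=1/(1+\beta)$. Apply Lemma~\ref{lem:lower} with $\lambda=T^\alpha$ and Lemma~\ref{lem:upper} with $\lambda=(T/\log T)^\alpha$.
\end{proof}

\begin{remark}[Computing the exponent]
Fix the ordering of the $r_{az}$ and which of them are infinite. Linear programs then determine whether each $\tau(u)$ is $0$, $\infty$ or a particular $r_{az}$, and~\eqref{eq:consistent} becomes linear. So finitely many linear programs compute $\alpha$. In particular, regret is linear exactly when some states with identical report laws have no common optimal action.
\end{remark}

\begin{remark}[Intervals, issuers and delay]
The classification covers three further features of payment networks.

First, a candidate may specify only that each row $(W_a(\cdot\mid y))_a$ lies in a polytope depending on $y$. Take as outcomes the pairs of $y$ and a vertex of its polytope. The upper bound for this regime covers every fixed channel in the set. The lower bound uses constant states, and each such state is realized by a fixed channel in the set.

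Second, with finitely many observed contexts, such as issuers, run one learner per context. This competes with every policy. The exponent is that of the worst context, provided the benchmark class uses every action there.

Third, suppose reports are delayed by at most $d$ rounds, with a law that may depend on the regime, action and outcome. Include the delay in the report and interleave $d+1$ learners~\cite{weinberger}. Only the constants change.
\end{remark}

\section{Every Exponent Occurs}
\label{sec:all}

\subsection{General regimes and Rustichini games}

\begin{theorem}[Realization]
\label{thm:all}
The exponents of unknown-regime problems are exactly the numbers $2/(2+H)$ with $H\in\cH$. The exponents of Rustichini games are exactly those with $H\in\cH\setminus\{0\}$.
\end{theorem}

\begin{proof}
Guessing a bit without feedback has exponent $1$ under the standard regret. In a Rustichini game, states with identical report laws have identical gaps, so the exponent $1$ does not occur. By Theorem~\ref{thm:main}, it remains to realize each $H>0$ in both settings.

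Take a coin chain of duration $H$ on $\{0,1,\dots,n\}$. Let $2v_i$ be the expected absorption time from $i$, numbered so that $2v_n=H$. Write $i^-,i^+$ for the successors of $i\ge1$, with $v_{i^-}\le v_{i^+}$. Then
\begin{equation}
\label{eq:chain}
2v_i=1+v_{i^-}+v_{i^+},\qquad v_{i^-}\le v_i,\qquad v_{i^+}\le v_n.
\end{equation}

\paragraph{A polyhedral game.}
There is one regime, with states
\[
X=\{(u,s):\ |u_i|\le s_i\le1\text{ for }1\le i\le n\}.
\]
Set $u_0=1$. The actions are pairs $(\sigma,i)$ with $\sigma\in\{+,-\}$ and $0\le i\le n$. For $i=0$ the report is constant. For $i\ge1$ it is $\pm1$ with probabilities $(s_i\pm u_i)/2$, and $0$ otherwise. Define
\begin{align*}
\varphi_\sigma&=\max\Big\{0,\ \min_{1\le i\le n}\min\{\sigma u_i,\ 2|u_{i^-}|-s_i\}\Big\},\\
g_{(\sigma,0)}&=\varphi_{-\sigma},\qquad
g_{(\sigma,i)}=\varphi_{-\sigma}+|u_{i^+}|\quad(i\ge1).
\end{align*}
At most one of $\varphi_+,\varphi_-$ is positive, so $\min_ag_a=0$. Each $g_a$ is a difference of concave piecewise affine functions. Add the sum of the subtracted functions to every $g_a$, and apply a common affine rescaling into $[0,1]$. This gives concave losses $L_a$ whose gaps are a fixed positive multiple of the $g_a$. We show that this game has $\beta=v_n$.

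\paragraph{The inequality $\beta\le v_n$.}
Consider the two states with $s_i=\lambda^{-v_{i^-}}$ and $u_i=\sigma\lambda^{-v_i}$ for $i\ge1$, one for each sign $\sigma$. In the state with sign $\sigma$, $\varphi_\sigma=\lambda^{-v_n}$. So $G_a\ge c\lambda^{-v_n}$ for all $a$. For an action with index $i\ge1$ and $z=\pm1$,
\[
E_{az}=\lambda^{-v_i},\qquad F_{az}\ge\lambda^{-v_{i^-}},\qquad G_a\ge c\lambda^{-v_{i^+}}.
\]
All other $E_{az}$ vanish. By~\eqref{eq:chain} the pair is $c\lambda$-quiet, so $\beta\le v_n$.

\paragraph{The inequality $\beta\ge v_n$.}
Take a $\lambda$-quiet tuple with $\min_aG_a\ge c\lambda^{-\beta}$. Let $M_i$ be the largest $|u_i|$ in the tuple. Since $\varphi_\pm\le|u_n|$, we have $M_n\ge c\lambda^{-\beta}$.

Both actions $(\pm,0)$ have $G_a>0$, so the tuple contains a state with $\varphi_+>0$ and a state with $\varphi_->0$. Fix $i\ge1$ and $a=(+,i)$. The coordinate $u_i$ takes both signs in the tuple, so $E_{az}\ge M_i/2$ for some $z\in\{\pm1\}$. The state with $\varphi_+>0$ has $s_i\le2M_{i^-}$, so $F_{az}\le K(2M_{i^-}+E_{az})$. Also $G_a\le C(M_{i^+}+M_n)$. Since $E^2/(2M_{i^-}+E)$ increases with $E$, quietness gives
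\[
\lambda M_i^2\le C(M_{i^-}+M_i)(M_{i^+}+M_n).
\]

Let $\lambda\to\infty$ along a sequence on which each $-\log M_i/\log\lambda$ converges to some $\xi_i\in[0,\infty]$. Then $\xi_0=0$ and $\xi_n\le\beta$. For each $i\ge1$ with $\xi_i<\infty$, there are $j\in\{i^-,i\}$ and $l\in\{i^+,n\}$ with
\[
2\xi_i\ge1+\xi_j+\xi_l,\qquad 2v_i\le1+v_j+v_l,
\]
where the second inequality follows from~\eqref{eq:chain}.

Suppose $\max_i(v_i-\xi_i)>0$, and choose a maximizer $i$ with the smallest $\xi_i$. The two inequalities show that $j$ and $l$ are also maximizers. The first shows that $\min\{\xi_j,\xi_l\}<\xi_i$, a contradiction. Hence $v_n\le\xi_n\le\beta$.

\paragraph{Passing to the two settings.}
For an unknown-regime problem, make each cell of $X$ a regime. Its permitted outcomes are its vertices, with losses $L_a$ and report laws $f_a$. These are affine on each cell, so $D(\lambda)$ is unchanged.

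For a Rustichini game, let $\cY$ be the vertex set of the polytope
\[
\{(x,(h_a)_a):\ x\in X,\ 0\le h_a\le L_a(x)\text{ for all }a\}.
\]
At the outcome $(x,h)$, action $a$ has loss $h_a$ and report law $f_a(x)$. Let $p\in\Delta(\cY)$ have barycenter $(x,h)$. Its report laws determine $x$ and do not depend on $h$. Therefore $V(\pi,p)=\sum_a\pi(a)L_a(x)$, and the minimax regret is that of the polyhedral game.
\end{proof}

\subsection{Unrestricted outcomes}

\begin{theorem}[Unknown reporting channel]
\label{thm:channel}
Suppose outcomes are unrestricted and the channel is an unknown member of a finite list. If one action is optimal for every outcome, then $\Reg_T=0$. Otherwise the problem has an exponent, and it belongs to
\[
\Big\{\frac{2^k}{2^{k+1}-1}:\ k\ge0\Big\}\cup\Big\{\frac12\Big\}.
\]
Each of these values occurs for a list of two channels, each of which alone gives $\Reg_T\asymp\sqrt T$.
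\end{theorem}

\begin{proof}
The first statement is immediate. Otherwise $L_*$ is not affine on $\Delta(\cY)$, so it has a kink at an interior point $p$ in some direction $h$. In any one regime, the pair $p\pm h/\lambda$ has
\[
G_a\ge2L_*(p)-L_*(p+h/\lambda)-L_*(p-h/\lambda)\ge c/\lambda.
\]
Since $p$ is interior, $E_{az}^2/F_{az}\le C/\lambda^2$. The pair is thus $c\lambda$-quiet, and $\beta\le1$. The list of exponents follows from~\eqref{eq:small}.

Section~\ref{sec:implications} gives two-channel examples with exponents $1$ and $1/2$. Now fix $k\ge1$ and put $\beta_i=1-2^{-i}$, so that $2\beta_i=1+\beta_{i-1}$. We construct a problem with $\beta=\beta_k$.

\paragraph{The problem.}
An outcome is $(y_*,y_1,\dots,y_k)\in\{\pm1\}^{k+1}$, and we set $y_0=1$. One may read $y_*$ as fraud and $y_k$ as first-party misuse. An action consists of $s_*\in\{\pm1\}$ and $s_0,\dots,s_{k-1}\in\{-1,0,1\}$. Its loss is $s_*y_*+\sum_{i=0}^{k-1}s_iy_i$, rescaled into $[0,1]$.

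The channels are indexed by $w\in\{0,1\}$. A report names one of $2k+1$ sensors uniformly at random and gives a $\pm1$ variable with the following mean:
\begin{itemize}
\item the \emph{label} has mean $(y_*+wy_k)/4$;
\item \emph{feature} $i$ has mean $y_i/4$, for $1\le i\le k$;
\item \emph{probe} $i$ has mean $wy_i/4$ if $s_{i-1}=0$, and mean $0$ otherwise, for $1\le i\le k$.
\end{itemize}
Thus $w$ says whether misuse contaminates the label. Losses and report laws depend on an outcome distribution only through its mean vector $x$, and all report probabilities are bounded below.

If $w$ is known, the label and features give a bounded unbiased estimate of the outcome under every action. Exponential weights then has regret $O(\sqrt T)$, which matches the lower bound above.

\paragraph{The inequality $\beta\le\beta_k$.}
Take $x_i=\lambda^{-\beta_i}$ in both regimes, with $x_*=x_k/2$ for $w=0$ and $x_*=-x_k/2$ for $w=1$. Every action has the wrong $s_*$ in one of these states, so $G_a\ge c\lambda^{-\beta_k}$. The label and feature laws agree. Probe $i$ differs only if $s_{i-1}=0$. In that case $E_{az}\le Cx_i$ and $G_a\ge cx_{i-1}=c\lambda x_i^2$. So the pair is $c\lambda$-quiet.

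\paragraph{The inequality $\beta\ge\beta_k$.}
Take a $\lambda$-quiet tuple and let $g=\min_aG_a$. We show that $g\le C\lambda^{-\beta_k}$, and may assume $g\ge1/\lambda$. Put $\eta=\sqrt{g/\lambda}$, so that $\eta\ge1/\lambda$. Quietness for the minimizing action shows that the label and feature means agree to within $C\eta$ across the tuple.

If only one regime occurs, the vectors $x$ agree to within $C\eta$. An action optimal for one of them then gives $g\le C\eta$, and so $g\le C/\lambda$.

If both regimes occur, let $M_i$ be the largest $|x_i|$ in the tuple, with $M_0=1$. The vectors $x$ agree to within $C(\eta+M_k)$, so $g\le C(\eta+M_k)$. Setting $s_{i-1}=0$ in the minimizing action gives an action with $G_a\le g+CM_{i-1}$. Its probe $i$ has mean $0$ in one regime and $x_i/4$ in the other. Quietness yields
\[
M_i\le C\big(\eta+\sqrt{M_{i-1}/\lambda}\big).
\]
Since $\sqrt{\eta/\lambda}\le\eta$, induction gives $M_i\le C(\eta+\lambda^{-\beta_i})$. Hence $g\le C(\sqrt{g/\lambda}+\lambda^{-\beta_k})$, which implies $g\le C\lambda^{-\beta_k}$.
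\end{proof}

\section{Implications}
\label{sec:implications}

We now specialize to unrestricted binary outcomes and two actions. Approving fraud costs $\ell^{\mathrm{FN}}>0$, declining a legitimate transaction costs $\ell^{\mathrm{FP}}>0$, and a decline reveals nothing. The break-even fraud rate is
\[
p^*=\frac{\ell^{\mathrm{FP}}}{\ell^{\mathrm{FN}}+\ell^{\mathrm{FP}}}.
\]
Let $f^w(p)$ be the law of the report after an approval, under channel $w$ and fraud rate $p$.

\subsection{Implication 1: Uncertainty about reporting changes the rate}

\begin{corollary}
\label{cor:card}
For a finite list of channels, the exponent of the approve/decline problem is
\begin{enumerate}[label=(\roman*)]
\item $1$, if $f^w(p)=f^{w'}(p')$ for some $w,w'$ and $p<p^*<p'$;
\item $2/3$, if (i) fails and $f^w(p^*)=f^{w'}(p')$ for some $w,w'$ and $p'>p^*$;
\item $1/2$, otherwise.
\end{enumerate}
\end{corollary}

For example, take unit costs and the following channels. Each triple lists the probabilities of a legitimate label, a fraud label and no label.
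\begin{center}
\begin{tabular}{ccc}
\toprule
Channel & Legitimate transaction & Fraudulent transaction\\
\midrule
$W^0$ & $(0.5,\,0.1,\,0.4)$ & $(0.1,\,0.5,\,0.4)$\\
$W^1$ & $(0.4,\,0.2,\,0.4)$ & $(0.1,\,0.5,\,0.4)$\\
$W^2$ & $(0.3,\,0.1,\,0.6)$ & $(0.3,\,0.3,\,0.4)$\\
$W^3$ & $(0.3,\,0.3,\,0.4)$ & $(0.1,\,0.3,\,0.6)$\\
\bottomrule
\end{tabular}
\end{center}
Each channel alone gives regret of order $\sqrt T$, by running Exp3~\cite{exp3} on unbiased estimates of the loss relative to declining. The lists $\{W^0,W^1\}$, $\{W^0,W^2\}$ and $\{W^0,W^3\}$ have exponents $1$, $2/3$ and $1/2$ respectively. The last list shows that the logarithm in Theorem~\ref{thm:main} is needed.

\begin{proposition}
\label{prop:log}
For the list $\{W^0,W^3\}$, $\Reg_T\asymp\sqrt{T\log T}$.
\end{proposition}

\subsection{Implication 2: One combination of the error rates must be known}

In the parametrization of~\cite{dhama}, a label is censored with probability $\gamma$. Otherwise a legitimate outcome is flipped with probability $\eps_{01}$ and a fraudulent one with probability $\eps_{10}$. We assume that the learner sees whether a label was censored. Suppose it knows only that $(\gamma,\eps_{01},\eps_{10})$ lies in a nonempty set $\Theta\subseteq[1/4,3/4]\times[0,1/4]^2$, which need not be polyhedral. Define
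\[
\mu=(1-p^*)\eps_{01}+p^*(1-\eps_{10}),
\qquad
\omega(\eta)=\sup\{|\mu-\mu'|:\ |\gamma-\gamma'|\le\eta\},
\]
where the supremum is over pairs in $\Theta$. The number $\mu$ is the share of labels that say fraud when transactions are at break-even.

\begin{proposition}
\label{prop:rates}
Let $\Psi_T=\sqrt T+\max_{1\le n\le T}n\,\omega(n^{-1/2})$. For large $T$,
\[
c\,\Psi_T\le\Reg_T\le C\,\Psi_T\log^2T.
\]
\end{proposition}

A network that knows $\mu$ therefore needs neither error rate separately. If $\gamma$ does not determine $\mu$, regret is linear. The curve $\eps_{10}=0$, $\eps_{01}=(\gamma-1/4)^r/4$ with $0<r\le1$ gives the rate $T^{1-r/2}$ up to logarithms. So the polyhedral assumption in Theorem~\ref{thm:main} cannot be dropped.

\section{Discussion}

Dhama~\cite{dhama} argues that the reporting process can matter more than model complexity. Our results give a precise version of this view. With finitely many contexts, enlarging a benchmark class that already uses every action leaves the exponent unchanged. Learning one bit about the reporting channel can lower it from any of the values in Theorem~\ref{thm:channel} to $1/2$.

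\subsection{What the classification does and does not claim}

The theorems concern a fixed game as $T$ grows, and the constants may be large. They determine the exponent of every polyhedral game, but not the exact power of the logarithm, and they do not subdivide the class $O(\log T)$. The environment fixes its sequence before play. The constructions use random reports, so we do not claim that every exponent occurs with deterministic reports. They are also designed to prove sharpness and are not fitted to payment data.

\section{Conclusion}

For finite lists of regimes, and for finite games under Rustichini's regret, the polynomial rates of minimax regret are indexed by the durations of fair-coin chains. When only the reporting channel is unknown, the nonzero rates have exponents $1,2/3,4/7,8/15,\dots$ and their limit $1/2$. The new exponents arise because the cost or frequency of an informative report can depend on another quantity that the learner knows only approximately.

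\appendix

\section{Appendix: Proofs for Card Authorization}

\subsection{Proof of Corollary~\ref{cor:card}}

The cells are $[0,p^*]$ and $[p^*,1]$ in each regime, and $\beta\le1$ by the first part of Theorem~\ref{thm:channel}. We have $\beta=0$ exactly when some states with the same report law have no common optimal action. This is condition (i). Otherwise $\beta\ge1/2$ by~\eqref{eq:small}.

In case (ii), take the states $(w,p^*-\lambda^{-1/2})$ and $(w',p')$. They have $G_{\mathrm{approve}}\ge c$ and $G_{\mathrm{decline}}\ge c\lambda^{-1/2}$. Since $p^*$ is interior, $E_{az}^2/F_{az}\le C/\lambda$ for approvals, while $E_{az}=0$ for declines. The pair is $c\lambda$-quiet, so $\beta=1/2$.

In case (iii), take a confusable product $P$. If all its cells lie on one side of $p^*$, then $\min_aG_a=0$ on $P$. Otherwise each tuple in $P_0$ contains a state with $p\le p^*$. Since (i) and (ii) fail, it contains no state with $p>p^*$. So $G_{\mathrm{approve}}$ vanishes on $P_0$. For quiet tuples, Hoffman's bound gives
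\[
G_{\mathrm{approve}}\le C\max_zE_{\mathrm{approve},z}\le C\sqrt{G_{\mathrm{approve}}/\lambda}.
\]
Hence $D(\lambda)\le C/\lambda$ and $\beta=1$. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

The only coincidence between report laws of distinct states is $f^0(1/2)=f^3(0)$. Corollary~\ref{cor:card} and Theorem~\ref{thm:main} give the upper bound.

Take a learner with worst-case regret at most $2\Reg_T$, and put $\delta=4\Reg_T/T$. Let $Q$ be the law of play under $W^0$ with fraud rate $1/2+\delta$. Let $Q'$ be its law under $W^3$ with fraud rate $0$. Let $B$ be the event of at least $T/2$ declines. The regret is at least $\delta T\,Q(B^c)$ under $Q$, and at least $(T/2)Q'(B)$ under $Q'$. Hence $Q(B)\ge1/2$ and $Q'(B)\le\delta$. The chain rule and data processing give
\[
CT\delta^2\ge\KL(Q\|Q')\ge\tfrac12\log(1/\delta)-\log2.
\]
The upper bound gives $\log(1/\delta)\ge c\log T$. Therefore $\Reg_T\ge c\sqrt{T\log T}$. \qed

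\subsection{Proof of Proposition~\ref{prop:rates}}

Write $s=1-\eps_{01}-\eps_{10}\ge1/2$. At fraud rate $p$, the share of labels that say fraud is $\mu+s(p-p^*)$. It ranges over $[\eps_{01},1-\eps_{10}]$.

\paragraph{Lower bound.}
The term $\sqrt T$ follows from Theorem~\ref{thm:channel} applied to a single channel. Fix $n\le T$ with $\omega=\omega(n^{-1/2})>0$. Choose two points of $\Theta$ with $|\gamma-\gamma'|\le n^{-1/2}$ and $\mu'-\mu\ge\omega/2$. The intervals $[\mu,1-\eps_{10}]$ and $[\eps_{01}',\mu']$ overlap in length at least
\[
\min\{\mu'-\mu,\ p^*/2,\ (1-p^*)/2\}\ge c\omega.
\]
Choose fraud rates $p,p'$ that put both label shares at the midpoint of the overlap. Then $p\ge p^*+c\omega$ and $p'\le p^*-c\omega$, so both actions have $G_a\ge c\omega$. The report laws differ only through the censorship rate, so $E_{az}^2/F_{az}\le C/n$. The pair is $cn\omega$-quiet. Lemma~\ref{lem:lower} uses no polyhedral structure, and it gives $\Reg_T\ge cn\omega$.

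\paragraph{Upper bound.}
After $n\ge1$ approvals, form the interval of radius $\sqrt{\log T/n}$ around the observed censorship frequency. Let $\hat\mu_t$ be the supremum of $\mu$ over points of $\Theta$ whose $\gamma$ lies in the current interval. Set $\hat\mu_t=1$ if $n=0$ or if there is no such point. By Hoeffding's inequality, with probability at least $1-2/T$, in every round
\[
\hat\mu_t\ge\mu,\qquad\text{and}\qquad
\hat\mu_t-\mu\le\omega\big(2\sqrt{\log T/n}\big)\ \text{ if }n\ge1.
\]

Run two-armed Exp3 with the following losses. Declining has loss $0$. Approving has loss $\tilde y_t-\hat\mu_t$ if a label $\tilde y_t$ arrives, and $0$ otherwise. Exp3 has expected regret $O(\sqrt T)$ against each fixed arm, even when the bounded losses depend on the past~\cite{exp3}.

Let $I_t$ indicate approval. The conditional mean loss of approving is $(1-\gamma)(s(y_t-p^*)+\mu-\hat\mu_t)$. So for each $b\in\{0,1\}$,
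\begin{align*}
s\,\E\sum_t(I_t-b)(y_t-p^*)
&\le C\sqrt T+\E\sum_t(I_t-b)(\hat\mu_t-\mu)\\
&\le C\sqrt T+\sum_{n=1}^T\omega\big(2\sqrt{\log T/n}\big).
\end{align*}
The left side is the true regret against the constant action $b$, multiplied by $s/(\ell^{\mathrm{FN}}+\ell^{\mathrm{FP}})$. Every term of the last sum is at most $1$. If $j=\lfloor n/(4\log T)\rfloor\ge1$, the $n$th term is at most $\omega(j^{-1/2})\le\Psi_T/j$. The sum is therefore $O(\Psi_T\log^2T)$. \qed

\begin{thebibliography}{99}

\bibitem{ags}
X.~Allamigeon, S.~Gaubert, and M.~Skomra.
Solving generic nonarchimedean semidefinite programs using stochastic game algorithms.
\emph{Journal of Symbolic Computation}, 85:25--54, 2018.

\bibitem{exp3}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{bartok}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari.
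Partial monitoring---classification, regret bounds, and algorithms.
\emph{Mathematics of Operations Research}, 39(4):967--997, 2014.

\bibitem{bcr}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{chen}
F.~Chen and A.~Rakhlin.
Decision making in changing environments: Robustness, query-based learning, and differential privacy.
In \emph{Conference on Learning Theory}, 2025.

\bibitem{dhama}
G.~Dhama.
The fundamental limits of fraud detection in card payment networks.
arXiv preprint, May 2026.

\bibitem{frss}
D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan.
On the complexity of adversarial decision making.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2206.13063.

\bibitem{apple}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long.
Apple tasting.
\emph{Information and Computation}, 161(2):85--139, 2000.

\bibitem{hoffman}
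A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

\bibitem{kwon}
J.~Kwon and V.~Perchet.
Online learning and Blackwell approachability with partial monitoring: Optimal convergence rates.
In \emph{Artificial Intelligence and Statistics}, 2017.

\bibitem{lattimore22}
T.~Lattimore.
Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret.
In \emph{Conference on Learning Theory}, 2022. arXiv:2202.10997.

\bibitem{ls19}
T.~Lattimore and C.~Szepesv\'ari.
An information-theoretic approach to minimax regret in partial monitoring.
In \emph{Conference on Learning Theory}, 2019.

\bibitem{lms}
G.~Lugosi, S.~Mannor, and G.~Stoltz.
Strategies for prediction under imperfect monitoring.
\emph{Mathematics of Operations Research}, 33(3):513--528, 2008.

\bibitem{mps}
S.~Mannor, V.~Perchet, and G.~Stoltz.
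Set-valued approachability and online learning with partial monitoring.
\emph{Journal of Machine Learning Research}, 15:3247--3295, 2014.

\bibitem{batched}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
Batched bandit problems.
\emph{Annals of Statistics}, 44(2):660--681, 2016.

\bibitem{reeve}
H.~W.~J. Reeve and A.~Kab\'an.
Classification with unknown class-conditional label noise on non-compact feature spaces.
In \emph{Conference on Learning Theory}, 2019. arXiv:1902.05627.

\bibitem{resler}
A.~Resler and Y.~Mansour.
Adversarial online learning with noise.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1810.09346.

\bibitem{russo}
D.~Russo and B.~Van~Roy.
Learning to optimize via information-directed sampling.
\emph{Operations Research}, 66(1):230--252, 2018.

\bibitem{rustichini}
A.~Rustichini.
Minimizing regret: The general case.
\emph{Games and Economic Behavior}, 29:224--243, 1999.

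\bibitem{scott}
C.~Scott, G.~Blanchard, and G.~Handy.
Classification with asymmetric label noise: Consistency and maximal denoising.
In \emph{Conference on Learning Theory}, 2013.

\bibitem{sturm}
J.~F. Sturm.
Error bounds for linear matrix inequalities.
\emph{SIAM Journal on Optimization}, 10(4):1228--1248, 2000.

\bibitem{weinberger}
M.~J. Weinberger and E.~Ordentlich.
On delayed prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.

\end{thebibliography}
\end{document}
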